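# Estimating Entropy in Any Bounded $m$-Parameter Exponential Family From $m/(\log m)^c$ Samples

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose that the logarithm of a density, taken relative to a known probability measure, is bounded by a fixed constant and lies in a known linear space of dimension $m$. The measure and the space are otherwise arbitrary. We prove that, for large $m$, the entropy can be estimated with mean-square error $(\log m)^{-c}$ from $m/(\log m)^c$ independent samples, where $c>0$ is an absolute constant. The same holds for every integral of a bounded Lipschitz function of the log-density. The proof shows that, relative to a pilot estimate, every such family factors approximately over a system of overlapping bins. It establishes the existence of the estimator and does not give an efficient algorithm.**

***Index Terms*—Bias, entropy, exponential families, functional estimation, log-linear models, sublinear sample size.**

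Paninski [1] proved that the entropy of a distribution on $m$ bins can be estimated consistently from $N=o(m)$ samples. The threshold was later located at $m/\log m$ [2]–[4]. When the bins are too numerous even for this, as in recordings from neural populations, one commonly fits an exponential family inst. The difficulty then returns: with $m$ parameters, the entropy of the fitted model has bias about $m/2N$ [5]. We ask whether Paninski's phenomenon is special to histograms or belongs to exponential families in general.

The estimators of [1], [3], [4] use the fact that entropy is a sum over bins, each observed through its own count. In a general family, no point need ever be sampled twice, and the entropy depends on the means of the sufficient statistics through $m$ coupled nonlinear equations. The closest earlier results known to us are of two kinds. General bias-reduction methods for smooth functionals [6], [7] require more samples than parameters. Kong and Valiant [8] estimate explained variance, and the optimal classification error of a logistic model with Gaussian covariates, from fewer samples than parameters, using the quadratic structure of those problems. Here we assume no structure in the sufficient statistics.

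Let $\mu$ be a known probability measure on $\mathcal X$, and let $V$ be a known linear space of measurable functions with $\dim V\le m$. Write $\|\cdot\|$ for the norm of $L^2(\mu)$. For $B\ge1$ and $0\le\eta\le1$, let $\mathcal F(B,\eta)$ consist of the functions $f$ such that

$$|f|\le B,\qquad \int e^f\,d\mu=1,\qquad \|f-v\|\le\eta\ \text{ for some } v\in V \text{ with } |v|\le B .$$

The case $\eta=0$ is an exponential family restricted to bounded log-densities, with the normalizing constant counted among the $m$ parameters. We observe $N$ independent samples from $P=e^f\mu$ and wish to estimate

$$H(f)=-\int fe^f\,d\mu,\qquad\text{or more generally}\qquad \Psi(f)=\int\psi(x,f(x))\,d\mu(x).$$

Here $\psi:\mathcal X\times\mathbb R\to[-1,1]$ is known, measurable, and $1$-Lipschitz in its second argument. If $\mu$ is uniform on a finite set, the Shannon entropy is $H(f)+\log|\mathcal X|$.

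*Theorem 1:* There is an absolute constant $c>0$ with the following property. For each $B$ there are $m_0$ and $C$ such that, for all $m\ge m_0$, all $\mu,V,\psi,\eta$ as above, and all $N\ge m/(\log m)^c$, some estimator satisfies

$$\sup_{f\in\mathcal F(B,\eta)}E\big(\hat\Psi-\Psi(f)\big)^2\le(\log m)^{-c}+C\sqrt\eta .$$

The same statement holds for $H$ in place of $\Psi$.

Subject to the bound on $f$, this covers log-linear models for contingency tables with any pattern of structural zeros, and log-spline or log-wavelet models in any dimension. It also covers the information per spike of a Poisson neuron with a log-linear rate, for any known stimulus ensemble. Bounded log-density is a customary assumption for such models [9], but it is a real restriction. It excludes Gaussian families and histograms with unknown empty bins, so Theorem 1 does not contain the theorem of [1]. The constant $c$ is small, and we have not optimized it.

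*Corollary 2:* Fix $B$, and take any sequence of families $\mathcal F(B,0)$ with $m\to\infty$. The entropy, the Rényi entropy of any fixed positive order, and the total variation distance to any known distribution all have uniformly consistent estimators from $N=\lceil m/(\log m)^c\rceil$ samples.

Two limitations follow from standard arguments. The saving cannot be a power of $m$. It also cannot be deduced merely from the fact that a model is learnable from $O(m)$ samples.

*Proposition 3:* The minimax mean-square error for $H$ stays bounded away from zero as $m\to\infty$ in each of the following cases.

(a) The model is $\mathcal F(1,0)$ for the histogram on an even number $m$ of equally weighted bins, and $N\le m^{1-\alpha}$ for a fixed $\alpha>0$.

(b) The model is a certain set of $2^m+1$ densities with logarithms bounded by $1$, and $N\le m$.

The proof of the theorem constructs bins where the model supplies none. From part of the sample we form a pilot $\bar P=\bar u\mu$. We then find overlapping sets $b$, each of measure at least $m^{-1-o(1)}$, such that

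$$f(x)\approx h(x)\equiv\log\bar u(x)+\sum_{b\ni x}\log\frac{P(b)}{\bar P(b)}. \tag{1}$$

Thus one simultaneous step of iterative proportional fitting, with the true bin probabilities, would recover the density. Those probabilities need not be learnable from our sample. Polynomials in them nevertheless have unbiased estimators, and, as in [1], the noise averages out across bins.

The main step is Lemma 5. Informally, whatever part of the uncertainty about $f(x)$ is spread over many parameters behaves like a Gaussian variable, and a bounded variable cannot have a substantial Gaussian component. What remains is a short sum of step functions. Lemmas 6–8 group its terms into nearly independent pieces, whose exponentials multiply to give (1).

Several tools are borrowed. Lemma 4 uses the chain rule for predictive risk [10]. Lemma 5 uses a Gaussian side channel [11], [12], a weak-regularity argument [13], and Maurey's sampling method [14]. The grouping rule of Lemma 6 is a pointwise version of the principal partition of an entropy function [15]. Lemma 7 combines pinning [16], [17] with a second-moment argument of the kind used in [18].

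Throughout the proof, $r$ is an integer that is large in terms of $B$, and

$$m\ge r^2,\qquad N_0=\lceil m/r\rceil,\qquad \epsilon=1/r+\eta^2 .$$

Constants $C$ depend only on $B$. The symbol $\mathrm{poly}$ denotes a quantity at most $r^a$ for an absolute constant $a$. We may assume that $V$ consists of bounded functions. By attaching an independent uniform variable to each sample, we may also assume that $\mu$ is nonatomic.

Until the last step, $f$ is random, drawn from an arbitrary finitely supported prior on $\mathcal F(B,\eta)$. Put $u=e^f$, and let $X_1,X_2,\dots$ be the samples. Given pilot data $D$, *side information* means a random variable computed from $f$, $D$, and independent randomization. It appears only in the analysis.

*Lemma 4 (Stability of the Pilot):* There is $j<N_0$ with the following properties. Put $D=(X_1,\dots,X_j)$, $\bar u=E[u|D]$, and $\Gamma(x,x')=\mathrm{Cov}(u(x),u(x')|D)$. Then

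$$E\iint\Gamma^2\,d\mu\,d\mu\le C/N_0 .$$

Moreover, any side information $S$ with $I(f;S|D)\le 2B^2m/r^3$ satisfies

$$E\big\|E[u|D,S]-\bar u\big\|^2\le C/r .$$

*Proof:* Let $\bar u_i=E[u|X_1,\dots,X_i]$ and $R_i=E\,\mathrm{KL}(u\|\bar u_i)$. The sequence $R_i$ is nonincreasing and lies in $[0,B]$. Put $K=\lceil N_0/r\rceil$. Averaging over $j<N_0$ gives a $j$ with

$$R_j-R_{j+1}\le 2B/N_0,\qquad R_j-R_{j+K}\le 2BK/N_0 .$$

For densities bounded by $e^B$, squared $L^2$ distance is at most $2e^B$ times the divergence. We have $R_j-R_{j+1}=E\,\mathrm{KL}(\bar u_{j+1}\|\bar u_j)$, and Bayes' rule gives

$$\bar u_{j+1}(x)-\bar u_j(x)=\Gamma(x,X_{j+1})/\bar u_j(X_{j+1}).$$

This proves the first claim.

For $i\ge j$, define $R_i'$ as $R_i$ was defined, but conditioning also on $S$. This sequence is nonincreasing too, and $R_i-R_i'=I(S;X_{i+1}|X_1,\dots,X_i)$. By the chain rule and data processing,

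$$K(R_{j+K}-R_j')\le\sum_{i=j}^{j+K-1}(R_i-R_i')\le I(f;S|D).$$

Hence $E\,\mathrm{KL}(E[u|D,S]\,\|\,\bar u)=R_j-R_j'\le C/r$. □

Fix this $D$, and put $\bar P=\bar u\mu$.

*Lemma 5 (Sparsity of the Posterior Fluctuation):* There are side information $Y$ with $I(f;Y|D)\le B^2m/r^3$, deterministic partitions $\mathcal A_1,\dots,\mathcal A_p$ of $\mathcal X$ with $p=\mathrm{poly}$, and functions $g_1,\dots,g_p$ determined by $(f,D,Y)$, such that

$$E\Big\|f-E[f|D,Y]-\sum_{\ell=1}^pg_\ell\Big\|^2\le C\epsilon .$$

Each partition has at most $n=m\,e^{\mathrm{poly}}$ cells, all of measure at most $1/m$. Each $g_\ell$ is constant on the cells of $\mathcal A_\ell$, and takes values in a fixed set of $q=e^{\mathrm{poly}}$ numbers of modulus at most $e^{\mathrm{poly}}$.

*Proof:* Let $k(x)\in\mathbb R^m$ list the values at $x$ of an orthonormal basis of $V$, divided by $\sqrt m$ and padded with zeros if necessary. Then $\int kk^\top d\mu\preceq\mathrm{Id}/m$ and $\|k\|\le1$. For each $f$ in the support of the prior, fix an approximant $v=\theta\cdot k$ as in the definition of $\mathcal F$, with $|\theta|\le B\sqrt m$. Set

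$$\sigma=r^2,\quad s=r^3,\quad A=r^4s^8,\quad n_0=\lceil mr^2e^{s^2r^2}\rceil .$$

Let $Y=\theta+\sigma Z$, with $Z$ an independent standard Gaussian vector. Then $I(f;Y|D)\le B^2m/2\sigma^2$. Put $M=E[\theta|D,Y]$ and $\Delta=(\theta-M)\cdot k$. By convexity,

$$|M|\le B\sqrt m,\qquad |M\cdot k|\le B,\qquad |\Delta|\le2B.$$

We first remove from $k$ whatever a partition can detect. Let $\mathcal M$ be the convex hull of the conditional expectation operators $Q$ of partitions with at most $2n_0+1$ cells. These operators act coordinatewise on vector-valued functions. Choose $T\in\mathcal M$ to minimize $\langle k,(\mathrm{Id}+AT)^{-1}k\rangle$ to within $1/4A^2$, and put

$$\zeta=(\mathrm{Id}+AT)^{-1}k .$$

Along the segment from $T$ to $Q$, the objective has initial derivative $-A\langle\zeta,(Q-T)\zeta\rangle$ and second derivative at most $2A^2$. The initial derivative is therefore at least $-1$. Also $A\langle\zeta,T\zeta\rangle=\langle\zeta,k-\zeta\rangle\le1$. It follows that

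$$\|Q\zeta\|^2\le 2/A\quad\text{for every such }Q. \tag{2}$$

Since $(\mathrm{Id}+AT)^{-1}$ is a contraction, $\int\zeta\zeta^\top d\mu\preceq\mathrm{Id}/m$ as well. Thus

$$\iint(k(x)\cdot k(x'))^2\le\frac1m,\qquad\iint(\zeta(x)\cdot\zeta(x'))^2\le\frac1m . \tag{3}$$

Let $\mathcal G_0=\{x:|k(x)|\le r,\ |\zeta(x)|\le r\}$, whose complement has measure at most $2/r^2$. Call $x,x'\in\mathcal G_0$ *neighbors* if $|\zeta(x)\cdot\zeta(x')|>s^{-4}$. Call $x$ *crowded* if its neighbors have measure more than $1/n_0$.

Among $n_0$ independent draws from $\mu$, a crowded point has a neighbor with probability at least $1/2$. Fix a draw that provides neighbors for at least half of the crowded mass. Partition the points according to their first neighbor in the draw and the sign of the inner product, with one further cell for all remaining points. On each cell but the last, $|Q\zeta|\ge s^{-4}/r$. By (2), the crowded points have measure at most $4/r^2$. So the set $\mathcal G$ of uncrowded points of $\mathcal G_0$ has $\mu(\mathcal G^c)\le6/r^2$.

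Next we show that $\xi\equiv(\mathrm{Id}+AT)^{-1}\Delta=(\theta-M)\cdot\zeta$ is small. Define $\chi_x$ by

$$\exp\big(sZ\cdot\zeta(x)-s^2|\zeta(x)|^2/2\big)=1+sZ\cdot\zeta(x)+\chi_x .$$

Then $E\chi_x\chi_{x'}=e^t-1-t$ with $t=s^2\zeta(x)\cdot\zeta(x')$. For points of $\mathcal G$ that are not neighbors, this is at most $t^2\le|\zeta(x)\cdot\zeta(x')|$. For neighbors it is at most $e^{s^2r^2}$. By (3) and Cauchy–Schwarz,

$$E\Big|\int_{\mathcal G}\chi_xk(x)\,d\mu\Big|^2\le\frac1m+\frac{r^2e^{s^2r^2}}{n_0}\le\frac2m . \tag{4}$$

Since $\theta$ is independent of $Z$, and $\theta-M$ is orthogonal to functions of $(D,Y)$,

$$\sigma E[MZ^\top]=-E[(\theta-M)(Y-\theta)^\top]=E[(\theta-M)(\theta-M)^\top].$$

Consequently

$$E\big[(M\cdot k(x))(sZ\cdot\zeta(x)+\chi_x)\big]=r\,E[\Delta(x)\xi(x)]+E[\chi_x\,M\cdot k(x)].$$

The left side is at most $2B$, because $|M\cdot k|\le B$ and the exponential above is positive with mean one. Integrating over $\mathcal G$ and using (4) gives

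$$r\int_{\mathcal G}E[\Delta\xi]\,d\mu\le2B+B\sqrt m\sqrt{2/m}.$$

The integral of $|\Delta\xi|$ over $\mathcal G^c$ is at most $4B^2\mu(\mathcal G^c)^{1/2}$. Hence

$$E\|\xi\|^2\le E\langle\Delta,\xi\rangle\le C/r .$$

It remains to approximate $AT\xi=\Delta-\xi$. Let $\xi'$ be the sum of the first $A^2$ terms of

$$\xi=\sum_{i\ge0}A^i(1+A)^{-i-1}(\mathrm{Id}-T)^i\Delta .$$

Then $|\xi'|\le2B\,2^{A^2}$ and $\|\xi-\xi'\|\le2Be^{-A/2}$. Draw $p=A^2$ operators $Q_\ell$ independently from the mixture defining $T$, and put $g_\ell=(A/p)Q_\ell\xi'$. On average over the draw,

$$E\Big\|\sum_\ell g_\ell-AT\xi'\Big\|^2\le E\|\xi'\|^2\le C/r .$$

Fix a draw satisfying this bound, and round each $g_\ell$ to a multiple of $1/pr$. Split the cells of each partition to have measure at most $1/m$, which adds at most $m$ cells. Finally, $f-E[f|D,Y]$ differs from $\Delta$ by at most $\eta$ in root mean square. □

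*Lemma 6 (Nearly Orthogonal Bins):* Let $0<\tau\le m$. There are a set $\mathcal X_0$ with $\mu(\mathcal X_0)\ge1-2/r$ and a finite collection of *bins* $b\subseteq\mathcal X_0$, each carrying a nonempty label $J(b)\subseteq\{1,\dots,p\}$, such that:

(i) for each $\ell$, the bins with $\ell\in J(b)$ partition $\mathcal X_0$, and each of them lies within a cell of $\mathcal A_\ell$;

(ii) $\displaystyle\sum_{b\ne b'}\frac{\mu(b\cap b')^2}{\mu(b)\mu(b')}\le\tau$;

(iii) every bin has $\displaystyle\mu(b)\ge\frac1\tau\Big(\frac{\tau}{p^3r^34^pn}\Big)^p$.

Bins with different labels are regarded as different.

*Proof:* Discard all points lying in a cell of measure less than $1/rpn$. This removes measure at most $1/r$. For a remaining point $x$, let $a_J(x)$ be the intersection of its cells in the partitions $\mathcal A_\ell$, $\ell\in J$. Write $\mu_J=\mu(a_J(x))$, the measure being computed before any discarding.

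Put $t=\tau/(p^2r^24^p)$. Let $\mathcal P(x)$ be a partition of $\{1,\dots,p\}$ that maximizes $\prod_{J\in\mathcal P}(t\mu_J)$, with ties broken by a fixed rule. The product cannot be increased by merging two blocks or by splitting one into singletons. So for distinct $J,J'\in\mathcal P(x)$,

$$\frac{\mu_{J\cup J'}}{\mu_J\mu_{J'}}\le t,\qquad t\mu_J\ge\Big(\frac t{rpn}\Big)^p. \tag{5}$$

For each $J$ and each intersection $a$ of cells indexed by $J$, form the bin $\{x:J\in\mathcal P(x),\ a_J(x)=a\}$, with label $J$. Whenever a bin has current measure less than $\mu(a)/r2^p$, delete it and remove its points from all other bins. Repeat until no such bin remains. Each bin is deleted at most once and there are fewer than $2^p$ labels, so this removes measure at most $1/r$.

Property (i) holds on the remaining set, and (iii) follows from (5). If distinct bins meet, (5) also gives

$$\frac{\mu(b\cap b')}{\mu(b)\mu(b')}\le r^24^pt.$$

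Since $\sum_{b,b'}\mu(b\cap b')\le p^2$, property (ii) follows. □

A *site* is a pair $(\ell,a)$ with $a\in\mathcal A_\ell$, and its *value* is the value of $g_\ell$ on $a$. Write $G_\Omega$ for the values at a set $\Omega$ of sites. For $x\in b$, put $G_b=(g_\ell(x))_{\ell\in J(b)}$, which does not depend on $x$. Let $O(x,b)$ be the set of sites $(\ell,a)$ with $x\in a$ and $\ell\notin J(b)$. Thus $G_{O(x,b)}$ lists the variables $G_{b'}$ for the other bins $b'$ containing $x$.

*Lemma 7 (Independence of Overlapping Bins):* Let $\Lambda=e^{\mathrm{poly}}$ be an integer with $\Lambda\ge\max(p,q)$. Construct the bins using

$$\nu=\Lambda^{10},\qquad\lambda=\frac m{r^3\nu pn\log\Lambda},\qquad\tau=m\lambda^p .$$

For each bin, let $W_b$ be a function of $(f,D,Y)$ taking at most $\Lambda$ values. There is side information $S$, which includes $Y$ and has $I(f;S|D)\le2B^2m/r^3$, such that

$$E\int_{\mathcal X_0}\delta(x)\,d\mu\le1/\Lambda .$$

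Here $\delta(x)$ is the sum, over $b\ni x$, of the total variation distance between the law of $(W_b,G_{O(x,b)})$ given $(D,S)$ and the product of its two marginals.

*Proof:* Let $\Omega,\Omega_1,\dots,\Omega_\nu$ be independent random sets, each containing every site independently with probability $\lambda$. Choose $i$ uniformly from $\{0,\dots,\nu-1\}$. Let $S$ consist of $Y$, $i$, the sets $\Omega_1,\dots,\Omega_i$, and the values on these sets. The values add at most $\nu\lambda pn\log q\le m/r^3$ to the information.

For a fixed set $O$ of sites, put $F_b(O)=I(W_b;G_O|D,S)$. This is increasing in $O$ and at most $\log\Lambda$. The chain rule over the $\nu$ rounds gives $EF_b(\Omega)\le(\log\Lambda)/\nu$. Define

$$Z_b=\frac1{\mu(b)}\int_b\lambda^{-|O(x,b)|}\,1\{O(x,b)\subseteq\Omega\}\,d\mu .$$

By monotonicity,

$$\int_bF_b(O(x,b))\,d\mu\le\mu(b)\,E[Z_bF_b(\Omega)]. \tag{6}$$

The moment $EZ_b^2$ is the average of $\lambda^{-|O(x,b)\cap O(x',b)|}$ over $x,x'\in b$. Hence

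$$\mu(b)EZ_b^2\le\mu(b)+\lambda^{-p}\sum_{\ell\notin J(b)}\sum_{a\in\mathcal A_\ell}\frac{\mu(b\cap a)^2}{\mu(b)} .$$

For $a\in\mathcal A_\ell$, the bins $b'\subseteq a$ with $\ell\in J(b')$ partition $a\cap\mathcal X_0$. Cauchy–Schwarz over these bins, with $\mu(a)\le1/m$, gives

$$\mu(b\cap a)^2\le\frac1m\sum_{b'}\frac{\mu(b\cap b')^2}{\mu(b')} .$$

By (ii), therefore, $\sum_b\mu(b)EZ_b^2\le p+\lambda^{-p}p\tau/m=2p$.

Now sum (6) over $b$. By Cauchy–Schwarz, the total is at most $\sqrt2\,p(\log\Lambda)/\sqrt\nu$. Pinsker's inequality and Jensen's inequality then give

$$E\int_{\mathcal X_0}\delta\,d\mu\le p(\log\Lambda)^{1/2}\nu^{-1/4}\le1/\Lambda. \qquad\square$$

*Lemma 8 (Exponentials of Nearly Bounded Sums):* Let $\Delta$ have mean zero, with $|\Delta|\le2B$. Let $\gamma_i$ be finitely many independent mean-zero variables, and put $\beta^2=E(\Delta-\sum_i\gamma_i)^2<\infty$. Let $\bar\gamma_i$ be $\gamma_i$ clipped to $[-2B,2B]$, and put

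$$\omega=e^\Delta/Ee^\Delta,\qquad w_i=e^{\bar\gamma_i}/Ee^{\bar\gamma_i}.$$

Let $U=\prod_iw_i$ if $\beta\le1$, and $U=1+\sum_i(w_i-1)$ otherwise. Then $E[U|\gamma_i]=w_i$, and

$$\sum_iE(w_i-1)^2\le C(1+\beta^2),\qquad E(\omega-U)^2\le C(\beta+\beta^2),$$

$$E\Big|\log\omega-\sum_i\log w_i\Big|\le C(\sqrt\beta+\beta^2).$$

*Proof:* The variables $E[\Delta|\gamma_i]-\gamma_i$ are projections of $\Delta-\sum_i\gamma_i$ onto mutually orthogonal subspaces. Since $|E[\Delta|\gamma_i]|\le2B$, Bessel's inequality gives $\sum_iE(\gamma_i-\bar\gamma_i)^2\le\beta^2$. Therefore $\Xi=\sum_i(\bar\gamma_i-E\bar\gamma_i)$ satisfies

$$E(\Xi-\Delta)^2\le4\beta^2,\qquad\sum_i\mathrm{Var}\,\bar\gamma_i\le C(1+\beta^2).$$

The first inequality of the lemma follows. The summands of $\Xi$ are bounded and independent, so $0\le\log Ee^{t\Xi}\le C(1+\beta^2)$ for $0\le t\le4$. Also $\sum_i\log w_i=\Xi-\log Ee^\Xi$. These facts give the other two inequalities when $\beta>1$.

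When $\beta\le1$, use $|e^y-e^z|\le\min(1,|y-z|)\max(e^y,e^z)$ and Cauchy–Schwarz to get $E(e^\Xi-e^\Delta)^2\le C\beta$. Both $Ee^\Xi$ and $Ee^\Delta$ are at least $1$, so the two inequalities follow in this case too. The formula for $E[U|\gamma_i]$ is immediate from independence. □

*Proof (Theorem 1):* We establish (1), then construct the estimator, and finally remove the prior.

Put $\rho_b=P(b)/\bar P(b)$, which lies in $[e^{-2B},e^{2B}]$. Choose $L=e^{\mathrm{poly}}$ larger than $r$, $2pe^{4Bp}$, and all possible values of $|g_\ell|$. Let $W_b$ consist of $G_b$ and of $\rho_b$ rounded to a multiple of $L^{-5}$. Whatever the bins are, $W_b$ takes at most $Cq^pL^5$ values. We may thus apply Lemma 7 with some $\Lambda=e^{\mathrm{poly}}$ satisfying $\Lambda\ge L^5$. For the resulting bins,

$$\tau\le\frac m{p^2r^3},\qquad\mu(b)\ge\frac1{m\,e^{\mathrm{poly}}}. \tag{7}$$

Write $E'$ for expectation given $(D,S)$, and put $u'=E'u$. Lemma 4 gives $E\|u'-\bar u\|^2\le C/r$. Until (11), integrals and norms are over $\mathcal X_0$. Call a term *negligible* if its modulus is at most $CL^4(\delta(x)+L^{-5})$. The expected integral of such a term is at most $C/r$.

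For each bin, let $\gamma_b=\sum_{\ell\in J(b)}(g_\ell-E'g_\ell)$, evaluated on $b$. Define $w_b$ from $\gamma_b$ as in Lemma 8, using $E'$.

Now fix $x$ and $(D,S)$, and put $\Delta=f(x)-E'f(x)$. Detaching one bin at a time shows that the law of $(G_b)_{b\ni x}$ is within $\delta(x)$ of the product of its marginals. We can therefore couple $(\gamma_b)_{b\ni x}$ with independent variables having the same marginals, so that the two vectors agree with probability at least $1-\delta(x)$. Apply Lemma 8 to $\Delta$ and these independent variables, noting that $\omega=u(x)/u'(x)$. Then substitute the actual $\gamma_b$ back into its formulas, and call the resulting variable $U(x)$. Each substitution changes the relevant expectations by a negligible term.

By (i), $\sum_{b\ni x}\gamma_b=\sum_\ell(g_\ell(x)-E'g_\ell(x))$. Conditional centering does not increase mean square, so Lemma 5 gives $E\int\beta^2\le C\epsilon$. Lemma 8 and Jensen's inequality now yield

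$$E\sum_b\mu(b)(w_b-1)^2\le C,\qquad E\int\Big|f-\log u'-\sum_{b\ni x}\log w_b\Big|\le C\epsilon^{1/4}. \tag{8}$$

Since $u-\bar uU=(u'-\bar u)\omega+\bar u(\omega-U)$, they also yield

$$E\|u-\bar uU\|^2\le C\epsilon^{1/2}. \tag{9}$$

The factors $w_b$ depend on the side information. To replace them by $\rho_b$, put

$$z_b=\rho_b-w_b,\qquad z(x)=\sum_{b\ni x}z_b,\qquad\mathcal E=E\sum_b\mu(b)z_b^2 .$$

For distinct bins containing $x$,

$$z_bz_{b'}=(\rho_b-1)(\rho_{b'}-1)-(\rho_b-1)(w_{b'}-1)-(w_b-1)z_{b'} .$$

Because $E'w_b=E'w_{b'}=1$, each of the last two terms has conditional expectation of modulus at most $C(\delta(x)+L^{-5})$. Their sum over pairs is negligible.

For the first term, let $\phi_b=1_b/\sqrt{\mu(b)}$. Grouped by $\min J(b)$, these functions form at most $p$ orthonormal systems. Regarding $\Gamma$ as an integral operator, we obtain

$$\begin{aligned}\sum_{b\ne b'}\mu(b\cap b')E[(\rho_b-1)(\rho_{b'}-1)|D]&\le C\sum_{b\ne b'}\langle\phi_b,\phi_{b'}\rangle\,|\langle\phi_b,\Gamma\phi_{b'}\rangle|\\&\le C\sqrt\tau\,p\Big(\iint\Gamma^2\Big)^{1/2}.\end{aligned}$$

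By Lemma 4 and (7), the last expression has expectation at most $C/r$. Thus

$$E\|z\|^2\le\mathcal E+C/r. \tag{10}$$

On the other hand, $\bar P(b)z_b=\int_b(u-\bar uw_b)$, so

$$e^{-B}\mathcal E\le E\sum_b\bar P(b)z_b^2=E\langle z,u-\bar uU\rangle+E\int\bar u\sum_{b\ni x}E'[z_b(U-w_b)].$$

Given $(D,S)$, the variable $W_b$ and the variables $G_{b'}$ for the other bins containing $x$ are within total variation $2\delta(x)$ of being mutually independent. Under exact independence, $U-w_b$ has mean zero given $W_b$. Moreover, $z_b$ is within $L^{-5}$ of a function of $W_b$. So the last integrand is negligible. By (9) and (10),

$$\mathcal E\le C\epsilon^{1/4}(\mathcal E+C/r)^{1/2}+C/r .$$

Hence both $\mathcal E$ and $E\|z\|^2$ are at most $C\epsilon^{1/2}$.

Since $\rho_b$ and $w_b$ lie in $[e^{-4B},e^{4B}]$,

$$|\log\rho_b-\log w_b-z_b|\le C\big(|z_b|\,|w_b-1|+z_b^2\big).$$

Sum this over $b\ni x$, integrate, and use Cauchy–Schwarz and (8). Recall that $E\|u'-\bar u\|^2\le C/r$, and note that $|f-h|\le2B$ outside $\mathcal X_0$. We conclude that the function $h$ in (1) satisfies

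$$E\int_{\mathcal X}|f-h|\,d\mu\le C\epsilon^{1/4}. \tag{11}$$

It remains to estimate $\Psi(h)$ from $N_0$ fresh samples. The bins with $\min J(b)=\ell$ are disjoint. Let $\rho_\ell(x)=\rho_b$ if $x$ lies in such a bin $b$, and $\rho_\ell(x)=1$ otherwise. Let $t_\ell(x)$ be the image of $\rho_\ell(x)$ under the increasing affine map of $[e^{-2B},e^{2B}]$ onto $[0,1]$.

Given $D$ and $x$, the number $\psi(x,h(x))$ is a known function of $(t_1,\dots,t_p)$, bounded by $1$ and $C$-Lipschitz in each variable. Its Bernstein polynomial of degree $d=p^2r^2$ in each variable approximates it to within $Cp/\sqrt d=C/r$. This polynomial can be written as

$$\sum_{y\in\{0,1\}^{p\times d}}c_y(x)\prod_{\ell=1}^p\prod_{i=1}^dt_\ell^{\,y_{\ell i}}(1-t_\ell)^{1-y_{\ell i}},\qquad|c_y(x)|\le1 .$$

Divide the fresh samples into $pd$ batches of size $N_1=\lfloor N_0/pd\rfloor$. Our final choice of $r$ makes $N_1\ge1$. In factor $(\ell,i)$, replace each $P(b)$ by its empirical frequency in batch $(\ell,i)$, obtaining $\hat\rho_{\ell i}$ and $\hat t_{\ell i}$. Let $\hat\Psi$ be the integral of the resulting expression against $\mu$. Given $(f,D)$, it is unbiased for the integral of the Bernstein polynomial.

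To bound the variance, continue to condition on $(f,D)$. By (7), for every $x$,

$$E\big(|\hat t_{\ell i}|+|1-\hat t_{\ell i}|\big)^2\le C\Big(1+\frac1{N_1\min_b\mu(b)}\Big)\le e^{\mathrm{poly}} .$$

If all batches except $(\ell,i)$ are fixed, $\hat\Psi$ equals a constant plus $\int\kappa\,\hat\rho_{\ell i}\,d\mu$. Here $|\kappa|$ is at most $C$ times the product of $|\hat t|+|1-\hat t|$ over the other batches. By independence, $E\|\kappa\|^2\le e^{\mathrm{poly}}$.

Up to an additive constant, $\int\kappa\,\hat\rho_{\ell i}\,d\mu$ is the sample mean of the function equal to $\int_b\kappa\,d\mu/\bar P(b)$ on each bin with $\min J(b)=\ell$, and zero elsewhere. Its variance is at most $C\|\kappa\|^2/N_1$. Summing over batches by the Efron–Stein inequality gives $\mathrm{Var}(\hat\Psi|f,D)\le e^{\mathrm{poly}}/m$.

Clip $\hat\Psi$ to $[-1,1]$. In view of (11), there is an absolute constant $a$ such that

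$$E\big(\hat\Psi-\Psi(f)\big)^2\le2E|\hat\Psi-\Psi(f)|\le Cr^{-1/4}+C\sqrt\eta+e^{r^a}/\sqrt m. \tag{12}$$

So every finitely supported prior has Bayes risk bounded by the right side of (12), using at most $2N_0$ samples. The $[-1,1]$-valued estimators form a weakly compact convex subset of $L^2(\mu^{2N_0})$. The average risk is convex and weakly lower semicontinuous in the estimator, and affine in the prior. Under these conditions the minimax theorem [19] allows the minimum and supremum to be exchanged. A single estimator therefore satisfies the bound for every $f\in\mathcal F(B,\eta)$.

Take $r=\lfloor(\log m)^{1/(2a)}\rfloor$ and $c=1/(9a)$. For $m\ge m_0(B)$ we have $2N_0\le m/(\log m)^c$, and the risk is at most $C(\log m)^{-1/(8a)}+C\sqrt\eta$. This proves the claim for $\Psi$. For $H$, take $\psi(x,t)=-te^t/C$ on $[-B,B]$, extended by constants. Increasing $m_0$ absorbs the rescaling. □

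*Proof (Corollary 2):* The Rényi entropy of order $\alpha\ne1$ is a Lipschitz function of $\int e^{\alpha f}d\mu$, which lies in $[e^{-\alpha B},e^{\alpha B}]$. The total variation distance to a known distribution is $1-\int\min(e^f,u_0)\,d\mu$, where $u_0$ is the density of its absolutely continuous part. Both integrands are bounded and Lipschitz in $f$ on $[-B,B]$, so Theorem 1 applies after rescaling. □

*Proof (Proposition 3):* In each case we give two priors under which the laws of the data are asymptotically indistinguishable, while $H$ concentrates at two distinct constants. Put

$$\varphi(t)=\tfrac12\big[(1+t)\log(1+t)+(1-t)\log(1-t)\big].$$

For (a), we match moments, as in [3]. Pair the bins, and give the $i$th pair probabilities $(1\pm t_i)/m$ with $|t_i|\le1/2$. Then $-H$ is the average of the $\varphi(t_i)$. Fix an integer $k>1/\alpha$. Since $\varphi$ is not a polynomial, there are two laws on $[-1/2,1/2]$ with the same first $k$ moments and different expectations of $\varphi$. Draw the $t_i$ independently from one law or the other. Conditional on which pairs are sampled, the two data laws coincide unless some pair occurs more than $k$ times. That event has probability at most $N^{k+1}(2/m)^k\to0$.

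For (b), let $\mu$ be uniform on $\{-1,1\}^{2^m}$, and take the densities $1$ and $1+x_i/2$ for $i\le2^m$. Their entropies are $0$ and $-\varphi(1/2)$, respectively. If $i$ is uniform, the law of $N$ samples has $\chi^2$-divergence $2^{-m}((5/4)^N-1)$ from $\mu^N$. This tends to zero when $N\le m$. □

The best saving available for all bounded exponential families remains undetermined. Theorem 1 shows that it is at least a power of $\log m$, and Proposition 3 shows that it is less than every power of $m$. The logarithm in our bound comes from the factors $e^{\mathrm{poly}}$ in the construction of the bins and in the variance. We also do not know whether moment conditions can replace the bound on $f$. The Gaussian component that Lemma 5 excludes could then be present, and (1) would presumably need an additional term.
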